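# When Do the 3-Client Inequalities Suffice for the Simple Plant Location Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli and Letchford gave a separation algorithm for the 3-client inequalities of the *Simple Plant Location Problem* (SPLP). It works on a sparse bipartite graph derived from the fractional point. We determine the graphs on which it is an exact separation algorithm for the whole SPLP polytope. They are the graphs that contain no cycle through an odd number $p\ge5$ of clients, and neither of two small graphs, with eight and ten nodes. Forbidding one more subgraph gives the answer for the 3-cycle inequalities. For every fixed $k\ge3$, we also show that the graphs on which inequalities with at most $k$ clients suffice are obtained by forbidding the odd cycles with more than $k$ clients and finitely many other subgraphs.

**Keywords:** facility location; polyhedral combinatorics; forbidden subgraphs

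## 1 Introduction

In the *Simple Plant Location Problem* (SPLP), there is a set $I$ of $m$ facilities and a set $J$ of $n$ clients. One pays $f_i\ge0$ to open facility $i$ and $c_{ij}$ to serve client $j$ from it, and seeks the cheapest way to serve all clients. Balinski's formulation [4] is:

$$\begin{aligned}
\min\quad&\textstyle\sum_{i\in I}f_iy_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}\\
\text{s.t.}\quad&\textstyle\sum_{i\in I}x_{ij}=1&&(j\in J)&&(1)\\
&0\le x_{ij}\le y_i\le1&&(i\in I,\ j\in J)&&(2)\\
&(x,y)\text{ integral.}
\end{aligned}$$

We write $P(m,n)$ for the convex hull of the feasible solutions, and call any $(x^*,y^*)$ satisfying (1) and (2) a *fractional point*.

Galli and Letchford [13] showed that the *3-client* inequalities can be separated in polynomial time. Their algorithm needs only the bipartite graph formed by the pairs $ij$ with $x^*_{ij}>0$ and $y^*_i<1$, which we call the *support graph*. Suppose that the algorithm finds no cut. For which support graphs does it follow that $(x^*,y^*)\in P(m,n)$?

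To state the answer, call a cycle *odd* if it has an odd number of clients, so that its length is $2$ modulo $4$. An odd cycle is a *hexagon* if it has length six, and *long* otherwise. The *theta graph* $\Theta(l_1,l_2,l_3)$ consists of two *branch nodes* joined by three internally disjoint paths of lengths $l_1,l_2,l_3$. The graph $K_4^*$ has four facilities and, for each pair of them, one client adjacent to just that pair.

Our main result (Theorem 1) is that the 3-client inequalities suffice for a support graph if and only if it contains **no long odd cycle, no $\Theta(3,3,3)$ and no $K_4^*$**. We also settle the same question for the 3-cycle inequalities (Theorem 2). Finally, for inequalities with at most $k$ clients, where $k\ge3$ is fixed, we show that only finitely many obstructions arise besides odd cycles (Theorem 3). This yields polynomial-time recognition. For $k\ge4$ we do not determine the finite list.

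Section 2 reviews earlier work. Section 3 develops a reduction for the graphs that support facets. Section 4 contains the three theorems, and Section 5 some closing remarks.

Graphs are simple and bipartite, and the *type* of a node is "facility" or "client". Subgraphs need not be induced, but containment respects types. We write $N(v)$ for the set of neighbours of $v$. All congruences are modulo $4$.

## 2 Literature Review

We recall the inequalities in Subsection 2.1, and the known complete descriptions in Subsection 2.2.

### 2.1 The inequalities

For an odd cycle $C$ with $p$ clients, the *odd cycle* inequality [7, 10] is
$$\sum_{ij\in E(C)}x_{ij}\le\sum_{i\in V(C)\cap I}y_i+\lfloor p/2\rfloor.$$
When $p=3$, it is called a *3-cycle* inequality.

Given three clients, choose pairwise disjoint sets $S_T\subseteq I$, one for each set $T$ of two or three of these clients. The *3-client* inequality of Cho, Padberg and Rao [8] can be written as
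$$\sum_T\,(4-|T|)\sum_{i\in S_T}\Big(\sum_{j\in T}x_{ij}-y_i\Big)\le2.$$
These inequalities are separated in $O(mn^3)$ time in [13], and faster on sparse support graphs. We will also use [13, Lemma 5]: a fractional point can violate a 3-cycle inequality only if the hexagon lies in its support graph.

### 2.2 Complete descriptions

Cho *et al.* [7, 8] proved that (1) and (2) describe $P(m,n)$ when $\min\{m,n\}\le2$. When $m=3$ it is enough to add the 3-cycle inequalities, and when $n=3$ it is enough to add the 3-client inequalities. Lee [14] recently gave another proof for $m=3$.

The closest result to ours is due to Baïou and Barahona [2]. They allow clients to remain unassigned, and restrict assignments to the arcs of a digraph. In the bipartite case, their theorem says that the linear relaxation is integral exactly when there is no odd cycle. Chen, Chen and Zang [6] strengthened this to total dual integrality, and cacti are treated in [3]. We know of no earlier characterisation of this kind for the 3-cycle or 3-client inequalities.

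There is a precedent for matchings. By a theorem of Trotter [16], the degree, non-negativity and triangle inequalities describe the matching polytope exactly when every cycle of odd length is a triangle.

Our cut-and-paste arguments follow the approach of Chvátal [9] and Barahona and Mahjoub [5] to small cutsets in stable set problems. We need a variant in which one side of the cutset is replaced by a path of the original graph.

## 3 Facet Graphs

In Subsection 3.1, we turn our question into one about facets. Subsection 3.2 collects some elementary facts, and Subsection 3.3 presents the reduction.

### 3.1 From support graphs to facets

A fractional point is *$k$-consistent* if it satisfies every valid inequality for $P(m,n)$ that involves the $x$ variables of at most $k$ clients. Equivalently, its restriction to any $k'\le k$ clients lies in $P(m,k')$. By [7, 8], a fractional point is 3-consistent if and only if it satisfies all 3-client inequalities.

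Let $G$ have no isolated nodes. We call $G$ *$k$-exact* if, for all $m$ and $n$, every $k$-consistent point with support graph $G$ lies in $P(m,n)$.

A *solution of $G$* opens some facilities of $G$ and assigns each client to at most one open neighbour. Let $Q(G)$ be the convex hull of the corresponding vectors $(x,y)$.

**Lemma 1** *A fractional point with support graph $G$ lies in $P(m,n)$ if and only if its restriction to $G$ lies in $Q(G)$.*

**Proof.** Every SPLP solution restricts to a solution of $G$. Conversely, take a random solution of $G$ whose mean is the restriction, and open each facility $i$ outside $G$ with probability $y_i^*$. Client $j$ is unassigned with probability $\sum_{i:\,y^*_i=1}x^*_{ij}$. In that event, assign it to a facility with $y_i^*=1$, chosen with probability proportional to $x^*_{ij}$. The resulting SPLP solution has mean $(x^*,y^*)$. □

We call the inequalities (2), $y_i\ge0$ and $\sum_ix_{ij}\le1$ *trivial*. In the variables $x$ and $1-y$, the polytope $Q(G)$ is a stable set polytope. It is therefore full-dimensional, and each non-trivial facet has the form
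$$\sum_{ij}a_{ij}x_{ij}-\sum_ib_iy_i\le r,\qquad a,b\ge0.\tag{3}$$
The *support* of (3) is the graph formed by the edges with $a_{ij}>0$. It contains every facility with $b_i>0$, since otherwise $y_i=0$ would hold on the facet.

A *facet graph* is a graph $H$ such that $Q(H)$ has a non-trivial facet with support $H$. The support of any non-trivial facet of $Q(G)$ is a facet graph. Conversely, by sequential lifting [15], every facet graph in $G$ is contained in the support of a non-trivial facet of $Q(G)$.

**Lemma 2** *The graph $G$ is $k$-exact if and only if every facet graph contained in $G$ has at most $k$ clients.*

**Proof.** Valid inequalities for $Q(G)$ are valid for $P(m,n)$, so Lemma 1 gives sufficiency.

For necessity, suppose that a non-trivial facet of $Q(G)$ involves more than $k$ clients. At a point in its relative interior, every other valid inequality is slack, up to scaling. Move this point slightly outside $Q(G)$. The trivial inequalities stay slack, and so do the finitely many facet inequalities of the polytopes $Q(H)$, where $H\subseteq G$ has at most $k$ clients.

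Now add a facility with $y=1$, and use it to complete the equations (1). This gives a fractional point with support graph $G$. By Lemma 1, it lies outside $P(m,n)$. By Lemma 1 applied to each set of at most $k$ clients, it is $k$-consistent. □

### 3.2 Roots

For the rest of this section, $G$ is a facet graph and (3) is a facet with support $G$. A *root* is a solution of $G$ at which (3) is tight. Any equation satisfied by all roots is a multiple of the equation of the facet. In particular:

$(*)$ *An affine function that vanishes on all roots, and omits the variable of some edge, is identically zero.*

The *profit* of facility $i$ on a set $T\subseteq N(i)$ is $\sum_{j\in T}a_{ij}-b_i$. In a root, every open facility has non-negative profit on the clients that it serves.

**Lemma 3**

*(a) Each client is unassigned in some root, and all of its neighbours are closed in that root. Also, $a_{ij}\le b_i$ for every edge $ij$.*

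*(b) For each edge $ij$, there is a root in which $i$ is open and does not serve $j$. Also, $i$ has positive profit on $N(i)$, and $r>0$.*

*(c) No client is adjacent to a facility $i$ and to every facility that shares a client with $i$.*

**Proof.** Each trivial inequality is slack at some root, which gives the roots in (a) and (b). In (a), assigning $j$ to a neighbour $i$ cannot increase the left-hand side of (3). Hence $i$ is closed and $a_{ij}\le b_i$. In (b), the profit of $i$ on a proper subset of $N(i)$ is non-negative, so its profit on $N(i)$ is positive.

For (c), take a root in which such a client is unassigned. Then $i$ is closed and all of $N(i)$ is unassigned. Opening $i$ to serve $N(i)$ violates (3). □

In particular, a facility needs at least two clients to make a positive profit.

### 3.3 Splitting a facet graph

A *split* partitions the edges of $G$ into two non-empty subgraphs $G_1$ and $G_2$, called *sides*. Let $U$ be the set of their common nodes. The other nodes are *interior*. A *2-split* is a split with $|U|=2$, and we then write $U=\{u,v\}$.

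For $t=1,2$, let $g_t$ be the part of the left-hand side of (3) that involves the edges and interior facilities of $G_t$. For $\tau\in\{0,1\}^U$, a *$\tau$-solution* of $G_t$ is a solution in which:

- a facility $u\in U$ is open if and only if $\tau_u=1$;
- a client $u\in U$ is assigned only if $\tau_u=1$.

Let $F_t(\tau)$ be the maximum of $g_t$ over the $\tau$-solutions.

The *state* $\sigma$ of a solution of $G$ is defined by $\sigma_u=y_u$ for a facility $u\in U$, and $\sigma_u=\sum_{iu\in E(G_1)}x_{iu}$ for a client $u\in U$. Let $\bar\tau$ be $\tau$ with its client entries complemented. A $\tau$-solution of $G_1$ and a $\bar\tau$-solution of $G_2$ combine into a solution of $G$, and every solution with state $\tau$ arises in this way. Hence
$$F_1(\tau)+F_2(\bar\tau)-\sum_{u\in U\cap I}b_u\tau_u\le r.\tag{4}$$
If a root has state $\tau$, then (4) is tight and $g_1=F_1(\tau)$ at that root.

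The *private* variables of $G_1$ are the $y$ variables of its interior facilities and the $x$ variables of its interior clients. All of them occur in $g_1$, and none occurs in $\sigma$.

**Lemma 4**

*(a) $G$ is 2-connected.*

*(b) In a 2-split in which $G_1$ has an interior node, all four states occur among the roots. On the roots, $1,\sigma_u,\sigma_v,g_1$ form a basis for the functions of the state.*

*(c) Deleting two facilities from $G$ leaves at most two components.*

**Proof.** Take a split in which $G_1$ has an interior node, as is always the case if $|U|\le1$. The functions $1$, $\sigma_u$ $(u\in U)$ and $g_1$ are linearly independent and omit the edges of $G_2$. By $(*)$, they remain independent on the roots, where they depend only on the state. So the roots have at least $|U|+2$ different states. This excludes $|U|\le1$, and $G$ is not a single edge by Lemma 3. Parts (a) and (b) follow.

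For (c), suppose that there are at least three components. Two of them give 2-splits, with functions $g_1$ and $g_1'$ and the same state $(y_u,y_v)$. By (b), $g_1'$ agrees on the roots with a combination of $1,y_u,y_v,g_1$. This equation omits the third component, contrary to $(*)$. □

For a function $F$ on $\{0,1\}^2$, put $\partial F=F(0,0)+F(1,1)-F(0,1)-F(1,0)$. Thus $F$ is affine if and only if $\partial F=0$. In any 2-split, at least one side has an interior node. Applying Lemma 4(b) to that side shows that (4) is tight for all $\tau$, and that
$$\partial F_1=-(-1)^{\gamma}\,\partial F_2\neq0,\tag{5}$$
where $\gamma$ is the number of clients in $U$.

**Lemma 5** *In a 2-split, each side $G_t$ contains a $u$–$v$ path $R_t$, with $\nu_t$ interior clients, such that $(-1)^{\nu_t}$ is the sign of $\partial F_t$. The cycle $R_1\cup R_2$ is odd. In particular, every edge of $G$ lies on an odd cycle.*

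**Proof.** If $\partial F_t>0$, let $z$ and $z'$ be optimal solutions of $G_t$ for $\tau=(1,1)$ and $\tau=(0,0)$. Otherwise, let them be optimal for $(1,0)$ and $(0,1)$. Form a graph $X$ on the clients of $G_t$ and the facilities that are open in exactly one of $z,z'$. Its edges are those edges between these nodes that $z$ or $z'$ uses.

Suppose that the component of $X$ containing $u$ misses $v$. Between $z$ and $z'$, exchange the statuses of its facilities and the assignments of its clients. Both solutions remain feasible, because an edge used by either one lies in $X$ or leads to a facility open in both. We obtain solutions for the other two values of $\tau$, with the same total value. This contradicts the sign of $\partial F_t$.

So $X$ contains a $u$–$v$ path $R_t$. Each of its edges is used by exactly one of $z,z'$. Along the path, that solution changes at every interior client and at no interior facility. The first edge is used by the solution with $\tau_u=1$, and the last by the solution with $\tau_v=1$. This gives the stated parity.

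By (5), $\nu_1+\nu_2+\gamma$ is odd. For the last claim, take a single edge as one side. □

We can now prove the reduction.

**Proposition 1** *Consider a 2-split in which $G_1$ has an interior node, and let $R_2$ be as in Lemma 5. Then $G_1\cup R_2$ contains a facet graph that includes all of its nodes.*

**Proof.** Let $g_R$ be the sum of the $x$ variables of $R_2$, minus the sum of the $y$ variables of its interior facilities. Let $F_R(\tau)$ be its maximum over the $\tau$-solutions of $R_2$. List $u$, the interior clients and $v$ in order, omitting an end whose entry in $\tau$ is zero. One unit is gained when an interior facility serves both of its clients, or an end facility serves its client. Each such gain uses up two consecutive members of the list, and any consecutive pair can be used in this way. Hence
$$F_R(\tau)=\lfloor(\nu_2+\tau_u+\tau_v)/2\rfloor,\qquad\partial F_R=(-1)^{\nu_2}.$$

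With $\mu=|\partial F_2|$, the function $F_2-\mu F_R$ is therefore affine. Since (4) is always tight, there is an affine $\ell$ with $F_1(\tau)+\mu F_R(\bar\tau)+\ell(\tau)=0$ for all $\tau$. So
$$\phi:=g_1+\mu g_R+\ell(\sigma)\le0$$
is valid for $Q(G_1\cup R_2)$.

For each $\tau$, fix an optimal $\bar\tau$-solution of $R_2$. Given a root $z$ of $G$ with state $\tau$, let $\hat z$ combine this solution with the restriction of $z$ to $G_1$. Then $\phi(\hat z)=0$.

Write $\phi\le0$ as a positive combination of facet inequalities of $Q(G_1\cup R_2)$. One of them, say $\psi\le0$, involves a private variable of $G_1$, and it is tight at every $\hat z$. Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is affine in the variables of $G_1$ and $\psi_2$ is linear in the remaining variables.

For every root $z$, the value $\psi_1(z)=-\psi_2(\hat z)$ depends only on the state. By Lemma 4(b) and $(*)$, $\psi_1$ is identically a combination of $1,\sigma_u,\sigma_v,g_1$. Since it involves one private variable, it involves them all. Also $\psi_2\ne0$, by $(*)$.

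No trivial inequality involves both a private variable and a variable of $\psi_2$. Thus the support of $\psi$ is a facet graph. It contains every interior node of $G_1$ and an edge of $R_2$. Being 2-connected, it contains all of $R_2$. □

For $k\ge3$, call a facet graph *$k$-critical* if it has more than $k$ clients, but every facet graph properly contained in it has at most $k$. By Lemma 2, a graph is $k$-exact if and only if it contains no $k$-critical graph. Call a 2-connected graph *almost 3-connected* if, in each 2-split, one side is a $u$–$v$ path.

**Corollary 1** *A $k$-critical graph with more than $2k-3$ clients is almost 3-connected. In particular, this holds for every 3-critical graph.*

**Proof.** Suppose that neither side of some 2-split is a $u$–$v$ path. Applying Proposition 1 to each side shows that $G_1\cup R_2$ and $G_2\cup R_1$ each have at most $k$ clients. Together they contain all clients of $G$. They share the clients of the odd cycle $R_1\cup R_2$, of which there are at least three. So $G$ has at most $2k-3$ clients. □

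## 4 Forbidden Subgraphs

Subsection 4.1 is purely graph-theoretic. The 3-client, 3-cycle and $k$-client cases follow in Subsections 4.2 to 4.4.

### 4.1 A structural result

A *thread* is a path, possibly a single edge, whose inner nodes have degree two in $G$. An *ear* of a subgraph $H$ is a path with distinct ends in $H$ and no edge or inner node in $H$. The *attachments* of a component of $G-V(H)$ are its neighbours in $H$.

An almost 3-connected graph $G$ has the following two properties.

- **(T1)** If a non-empty node set $K$ has at most two outside neighbours, and $G-K$ contains a cycle, then $K$ is the interior of a thread.
- **(T2)** Unless $G$ is a cycle or a theta graph, no two threads have the same ends, and deleting two nodes leaves at most two components.

For (T1), take the edges meeting $K$ as one side. For (T2), two threads with the same ends form a side that is not a path, so the rest of $G$ is empty or a path. If deleting two nodes leaves three or more components, each is the interior of a thread by (T1).

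The *diamond* $D=\Theta(2,4,4)$ consists of the paths
$$u\,s\,v,\qquad u\,p_1\,w_1\,q_1\,v,\qquad u\,p_2\,w_2\,q_2\,v.$$
Here $u$ and $v$ may be of either type.

**Proposition 2** *Let $G$ be almost 3-connected, with every edge on a hexagon, and with no long odd cycle and no $\Theta(3,3,3)$. Then either $G$ has exactly three nodes of some type, or $G$ contains a diamond in which $u,v,w_1,w_2$ are all the nodes of $G$ of their type.*

**Proof.** If $G$ is a cycle, it is a hexagon. If it is a theta graph, two of its cycles are hexagons, so it is $\Theta(2,2,4)$ or $\Theta(2,4,4)$. We may therefore assume that (T2) applies. Every thread lies on a hexagon. A thread of length five would have adjacent ends, contrary to (T2), so all threads have length at most four.

**Case 1: $G$ contains no diamond.** Let $H$ be any hexagon. The excluded subgraphs restrict the length $l$ of an ear of $H$ as follows. If its ends are at distance $1$, $2$ or $3$ on $H$, then $l\equiv3$, $l=2$ or $l\equiv1$, respectively.

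We claim that $G-V(H)$ has no edges. Suppose that it has a component $K$ with at least two nodes. If $K$ has only one attachment of each type, it is the interior of a thread of length three. The ends of that thread are adjacent on $H$, contrary to (T2).

So two attachments $u,v$ have the same type. Ears between nodes of that type have length two, so a single node $s$ is the only neighbour in $K$ of all attachments of that type. As $s$ is not a cut node, there is an attachment $t$ of the other type.

An $s$–$t$ path through $K$ gives ears of equal length from $t$ to all attachments of the first type. These attachments are thus equidistant from $t$ on $H$. Hence $t$ lies between $u$ and $v$ on $H$, and there are no further attachments. By (T1), $K-s$ is the interior of an $s$–$t$ thread. Its length is congruent to $2$, so it equals $2$. Thus
$$K=\{s,q\},\qquad N(s)=\{u,v,q\},\qquad N(q)=\{s,t\}.$$

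Replacing $t$ by $s$ in $H$ and repeating the argument gives $N(t)=\{u,v,q\}$. The edges at $s$ and $t$ form one side of a 2-split, so the other side is the path $H-t$. But then every cycle through $q$ has length four or eight. This contradiction proves the claim.

Now suppose that nodes $s,t$ of different types lie outside $H$. The node $s$ has two neighbours on $H$, and can replace the node $s'$ between them to give a hexagon $H'$. Both $t$ and $s'$ lie outside $H'$, so they are not adjacent, and $t$ has degree two. Thus, whenever both types occur outside a hexagon, all outside nodes have degree two. Applied to $H$ and $H'$, this shows that $s$ and $s'$ have degree two, contrary to (T2). So some type has only three nodes.

**Case 2: $G$ contains a diamond $D$.** Say that $u,v,w_1,w_2$ have type A and the other nodes of $D$ have type B. Call $p_1,q_1,p_2,q_2$ the *side nodes*. Up to symmetry, Table 1 covers all pairs of nodes of $D$.

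| Ends | Lengths of some paths in $D$ | Possible ear lengths |
|---|---|---|
| $u,v$ | 2, 4 | 2, 4 |
| $u,w_1$ or $w_1,w_2$ or $p_1,q_1$ | 4, 6 | 2 |
| $u,s$ | 5 | $\equiv3$ |
| $w_1,s$ | 7 | $\equiv1$ |
| $v,p_1$ | 3, 3, 5 | 1 |
| $p_1,p_2$ | 6 | $\equiv2$ |
| $p_1,q_2$ | 8 | $\equiv0$ |
| $u,p_1$ or $w_1,p_1$ or $w_2,p_1$ | 5, 7 | none |
| $s,p_1$ | 6, 8 | none |

*Table 1: Ears of the diamond*

With two exceptions, an ear of an unlisted length forms a long odd cycle with one of the listed paths. The first exception is a $v$–$p_1$ ear of length three, which gives $\Theta(3,3,3)$. The second is an edge $w_2p_1$, which gives the same graph via the paths $p_1usv$, $p_1w_1q_1v$ and $p_1w_2q_2v$.

We show in three steps that every component $K$ of $G-V(D)$ is a single node of type B.

*Step 1: no side node is an attachment of $K$.* Otherwise, by the table, all attachments of $K$ are side nodes. If there are three or more, we may assume that they include $p_1,q_1,p_2$. Then $p_1$ and $q_1$ have a common neighbour in $K$, so there are ears of equal length from them to $p_2$. The table forbids this. So, for any choice of diamond, such a component is the interior of a thread. Up to symmetry, there are three possibilities for its ends.

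(i) *The ends are $p_1,q_1$.* The thread has one inner node, which can replace $w_1$ in $D$. For the new diamond, $w_1$ lies in a component attached to $p_1$, and so has degree two. This contradicts (T2).

(ii) *The ends are $p_1,q_2$.* The thread has length four and lies on a hexagon, so its ends have a common neighbour. By the table, this is $u$ or $v$, say $v$. The thread and the path $p_1vsup_2w_2q_2$ form a cycle of length ten.

(iii) *The ends are $p_1,p_2$.* The thread is $p_1tp_2$. An edge $vp_1$ would give $\Theta(3,3,3)$, with paths $vp_1tp_2$, $vsup_2$ and $vq_2w_2p_2$. The edge $vp_2$ is excluded likewise. By the table, (i), (ii) and (T2), we have $N(p_1)=\{t,u,w_1\}$ and $N(p_2)=\{t,u,w_2\}$.

Consider a hexagon through $t$. By symmetry, we may assume that it contains $w_1$, followed by a node $h\neq p_1$ that is adjacent to $u$ or $w_2$. By the table, $h$ is $q_1$, or $s$, or outside $D$. In each case there is a cycle of length ten:

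- if $h=q_1$, then $h$ is adjacent to $u$, and we take $t\,p_1w_1q_1u\,s\,v\,q_2w_2p_2$;
- if $h\ne q_1$ is adjacent to $u$, we take $t\,p_1u\,h\,w_1q_1v\,q_2w_2p_2$;
- otherwise $h$ is outside $D$ and adjacent to $w_2$, and we take $t\,p_1u\,s\,v\,q_1w_1h\,w_2p_2$.

*Step 2: if $w_1$ or $w_2$ is an attachment, then $K$ is a single node of type B.* Say that $w_1$ is an attachment. There is another attachment of type A, since otherwise $K$ is the interior of a $w_1$–$s$ thread of length at least five. By the table, a single node $h$ is the only neighbour in $K$ of the attachments of type A.

If $K\ne\{h\}$, then $K-h$ is the interior of an $h$–$s$ thread, which has length four by the table. Then $h$ is adjacent to neither $u$ nor $v$, so its other neighbours are $w_1$ and $w_2$. A hexagon through the thread shows that one of these, say $w_1$, is adjacent to $s$. Now $sup_2w_2$, $svq_2w_2$ and $sw_1hw_2$ form $\Theta(3,3,3)$.

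*Step 3: the remaining components.* By (T2), $G-\{u,v\}$ has at most two components. By the table and Steps 1 and 2, either some node $h$ outside $D$ is adjacent to both $w_1$ and $w_2$, or $s$ is adjacent to one of them, say $w_1$. Accordingly, $up_2w_2hw_1q_1vs$ or $up_2w_2q_2vq_1w_1s$ is a $u$–$s$ path of length seven. There is a similar $v$–$s$ path.

Suppose that $K$ is not a single node of type B. Its attachments lie in $\{u,v,s\}$. If they include $s$, then an ear through $K$ forms a long odd cycle with one of these two paths. So $K$ is the interior of a $u$–$v$ thread of length four. By (T2), $G-\{u,v\}-K$ is then connected, so $w_1$ and $w_2$ have a common neighbour $h'$, possibly $s$. The thread and $up_1w_1h'w_2q_2v$ form a cycle of length ten, a final contradiction. □

### 4.2 The 3-client inequalities

We first check that the obstructions support facets.

**Lemma 6** *The following are facet graphs: every odd cycle, $K_4^*$, $\Theta(3,3,3)$, and $\Theta(2,2,4)$ with clients as branch nodes.*

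**Proof.** For an odd cycle, $Q(G)$ is the stable set polytope of an odd hole, and the odd cycle inequality is its well-known facet [15]. In the other cases, we give a valid inequality and consider any equation $\alpha x-\beta y=\rho$ satisfied by all of its tight solutions.

For $K_4^*$, take $\sum x_{ij}\le\sum y_i+3$. Opening one, two, three or four facilities allows three, five, six or six clients to be served. So the inequality is valid, and can be made tight with any two or three open facilities. Reassigning a client shows that $\alpha$ is equal on its two edges. Opening a third facility shows that $\alpha_{ij}=\beta_i$. Hence all coefficients are equal.

For the two theta graphs, take $\sum x_{ij}\le\sum(|N(i)|-1)y_i+1$. A facility has positive profit, equal to one, only on $N(i)$. Any two facilities share a client, so the inequality is valid. Letting one facility $i$ serve $N(i)$ gives $\sum_j\alpha_{ij}-\beta_i=\rho$.

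For each edge $ij$, some facility $i'$ has $N(i)\cap N(i')=\{j\}$. Let $i'$ serve $N(i')$, and let $i$ serve $N(i)\setminus\{j\}$. This solution is tight, and gives $\alpha_{ij}=\rho$. Hence $\beta_i=(|N(i)|-1)\rho$. □

**Theorem 1** *A graph without isolated nodes is 3-exact if and only if it contains no long odd cycle, no $\Theta(3,3,3)$ and no $K_4^*$.*

**Proof.** Necessity follows from Lemmas 2 and 6. For sufficiency, suppose that a 3-critical graph $G$ contains none of these subgraphs. By Lemma 5 and Corollary 1, Proposition 2 applies to $G$.

Suppose first that $G$ has three nodes of some type. These are facilities, since there are at least four clients. By Lemma 3(c), every client has degree two, so two clients have the same neighbours. Deleting those neighbours contradicts Lemma 4(c).

So $G$ contains a diamond $D$ in which $u,v,w_1,w_2$ are the only nodes of type A. By Table 1, one of the following holds.

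1. *A node outside $D$ is adjacent to $w_1$ and $w_2$.* Then $G$ contains a copy of $K_4$ on the nodes of type A, with each edge subdivided once. Moreover, every node $h$ of type B has degree two. Otherwise, choose three neighbours of $h$, including the ends of the edge that $h$ subdivides, if any. Joining them to the fourth node of type A gives $\Theta(3,3,3)$.
2. *The only common neighbour of $w_1$ and $w_2$ is $s$.* Then all side nodes have degree two. For example, an edge $p_2v$ would give $\Theta(3,3,3)$, with paths $p_2up_1w_1$, $p_2vq_1w_1$ and $p_2w_2sw_1$.
3. *The nodes $w_1$ and $w_2$ have no common neighbour.*

Suppose that the nodes of type A are facilities. Alternative 1 gives $K_4^*$, and alternative 2 contradicts Lemma 3(c). In alternative 3, Lemma 3(c) shows that $s$ is adjacent to neither $w_1$ nor $w_2$. Deleting $u$ and $v$ then contradicts Lemma 4(c).

So they are clients. For each client $j$, take a root in which $j$ is unassigned. Only three clients remain, so exactly one facility makes a positive profit, and that profit is $r$. This facility is not adjacent to $j$, by Lemma 3(a). Let $T_j$ be the set that it serves. The validity of (3) implies:

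$(**)$ *No facility has positive profit on a set disjoint from $T_j$.*

In alternative 1, $T_u$ is a pair, and the complementary pair is the neighbourhood of a facility. By Lemma 3(b), this contradicts $(**)$.

In alternatives 2 and 3, the facility serving $T_u$ is not $s$, so it is not adjacent to both $w_1$ and $w_2$. We may assume that $T_u=\{v,w_1\}$. The same argument, together with $(**)$, gives $T_v=\{u,w_1\}$. In alternative 2, we have $N(p_2)=\{u,w_2\}$, again contradicting $(**)$.

In alternative 3, take a root in which $p_2$ is open and does not serve $w_2$. It serves a non-empty subset of $\{u,v\}$ with non-negative profit. If it serves only one of them, it has positive profit on $\{u,w_2\}$ or $\{v,w_2\}$, contrary to $(**)$. So it serves both, and $w_2$ is either unassigned or the only client of its facility. Assign $w_2$ to $p_2$, and close its former facility, if any. By Lemma 3(a), this increases the left-hand side of (3), which is impossible. □

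The theorem also gives a condition on the costs under which the cutting-plane algorithm of [13], run without a violation tolerance, leaves no gap.

**Corollary 2** *Let $d_j=\min_i(f_i+c_{ij})$, and let $G$ be formed by the pairs $ij$ with $c_{ij}<d_j$. If $G$ contains no long odd cycle, no $\Theta(3,3,3)$ and no $K_4^*$, then the LP with all 3-client inequalities has the same optimal value as the SPLP.*

**Proof.** The cost of a fractional point is at least
$$L(x,y)=\sum_{j\in J}d_j-\sum_{ij\in E(G)}(d_j-c_{ij})x_{ij}+\sum_{i\in V(G)\cap I}f_iy_i.$$
All facets of $Q(G)$ involve at most three clients, so every 3-consistent point restricts to a point of $Q(G)$. The LP value is thus at least the minimum of $L$ over the solutions of $G$. Any such solution extends to an SPLP solution of cost at most $L$, since each unassigned client $j$ can be served at an extra cost of at most $d_j$. □

### 4.3 The 3-cycle inequalities

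**Theorem 2** *For a graph $G$ without isolated nodes, the following are equivalent.*

*(a) For all $m,n$, every fractional point with support graph $G$ that satisfies the 3-cycle inequalities lies in $P(m,n)$.*

*(b) $G$ contains no long odd cycle, no $\Theta(3,3,3)$, no $K_4^*$, and no $\Theta(2,2,4)$ with clients as branch nodes.*

**Proof.** If (b) fails, then by Lemma 6 and lifting, $Q(G)$ has a non-trivial facet that is not a 3-cycle inequality. The construction in Lemma 2 gives a point outside $P(m,n)$, with support graph $G$, that satisfies the 3-cycle inequalities of all hexagons in $G$. It satisfies the others by [13, Lemma 5].

Now assume (b), and consider a non-trivial facet of $Q(G)$. By Theorem 1 and Lemma 5, its support has exactly three clients. For each of them, Lemma 3 gives a facility of the support that is adjacent to just the other two, and has profit $r$ on them. These three facilities and the clients form a hexagon. A fourth facility would give $\Theta(2,2,4)$, so the support is this hexagon.

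Parts (a) and (b) of Lemma 3 force $a_{ij}=b_i$ on each edge, and hence $b_i=r$. The facet is therefore a 3-cycle inequality, and Lemma 1 applies. □

### 4.4 Inequalities with more clients

We will use three published results.

- A 2-connected graph with a path of length $l$ has a cycle of length at least $\sqrt l$ (Dirac [11]).
- For fixed $l$, the graphs with no path of length $l$ are well-quasi-ordered by the subgraph relation (Ding [12]).
- For fixed $p,q$, one can test in linear time whether all paths between two given nodes of an undirected graph have length $p$ modulo $q$ (Arkin, Papadimitriou and Yannakakis [1]).

**Lemma 7** *Let $G$ be almost 3-connected, with every edge on an odd cycle and no odd cycle longer than $2k$. Then every path of $G$ has length $O(k^4)$.*

**Proof.** Every thread lies on an odd cycle, and so has length less than $2k$. Fix an odd cycle $H$, and call an ear of $H$ *even* if its ends have the same type. An even ear forms an odd cycle with one of the two arcs of $H$, so it has length at most $2k$.

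Let $K$ be a component of $G-V(H)$. No 2-split has a cycle on each side. By Menger's theorem, any cycle in $K$ is therefore joined to $H$ by three disjoint paths. Two of them end at nodes of $H$ of the same type, and give an even ear containing at least half of the cycle. So cycles in $K$ have length at most $4k$. By Dirac's theorem, paths within a block of $K$ have length $O(k^2)$.

Call a node of $K$ *major* if it has degree at least three in $G$. By (T1) and Menger's theorem, a major node is joined to three nodes of $H$ by otherwise disjoint paths. It thus lies on an even ear.

Among any three major nodes, two lie on even ears whose ends all have the same type. Choose distinct ends of these two ears, and take the next node on each. A shortest path in $K$ between those nodes extends to an even ear. Hence the two major nodes are at distance at most $6k$ in $K$.

Any $2k$ consecutive inner nodes of a path in $K$ include a major node. It follows that $K$ has diameter $O(k)$. All paths between two given nodes traverse the same blocks, so every path in $K$ has length $O(k^3)$. Finally, deleting $V(H)$ cuts a path of $G$ into at most $2k+1$ pieces. □

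**Theorem 3** *For each $k\ge3$, there is a finite family $\mathcal F_k$ with the following property. A graph without isolated nodes is $k$-exact if and only if it contains no odd cycle with more than $k$ clients and no member of $\mathcal F_k$. For each fixed $k$, the $k$-exact graphs can be recognised in polynomial time.*

**Proof.** Let $\mathcal F_k$ consist of the $k$-critical graphs other than odd cycles. The characterisation follows from Lemmas 2 and 6.

A member of $\mathcal F_k$ has no odd cycle longer than $2k$. By Corollary 1 and Lemma 5, it either has at most $2k-3$ clients or satisfies the hypotheses of Lemma 7. In both cases, its paths have length $O(k^4)$.

If $\mathcal F_k$ were infinite, Ding's theorem would give three members $H_1\subsetneq H_2\subsetneq H_3$, where types are ignored. These graphs are connected, so each embedding either preserves all types or reverses them all. One of the two embeddings, or their composition, thus preserves types. This contradicts criticality.

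For recognition, the members of $\mathcal F_k$ can be sought by enumeration. To find an odd cycle longer than $2k$, enumerate the paths of length $2k$. For each one, delete its inner nodes, and use [1] to test whether some path between its ends has length not congruent to $-2k$. All such paths have even length, so this detects exactly the odd cycles through the chosen path. □

## 5 Concluding Remarks

Theorems 1 and 2 show that the graphs on which the two separation algorithms of [13] are exact differ by a single forbidden subgraph: a hexagon with one facility duplicated. Also, if the 3-client algorithm finds no cut at a point outside $P(m,n)$, then the support graph contains a long odd cycle, $\Theta(3,3,3)$ or $K_4^*$. This suggests where to look for further cuts, although the inequality of that subgraph need not itself be violated.

Two questions remain. The first is to determine $\mathcal F_4$, since our finiteness proof does not produce the list. The second concerns the SPLP in which assignments outside a given graph are forbidden and every client must still be served. The condition of Theorem 1 is sufficient there, because every support graph is a subgraph of the given one. Our proof of necessity, however, uses an additional facility that can serve every client.
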